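# The limits of component averaging: Sharp iteration bounds for component-weighted projections with bounded relaxation

Claude

*Autonomous unpublished manuscript*

## Abstract

Component averaging (CAV) accelerates simultaneous projections for sparse linear systems by giving every component its own weights. We determine how much any such weights can achieve. The weights may change at every iteration and may depend arbitrarily on the matrix, though not on the right-hand side or the initial point. Relaxation parameters lie in $[0,2]$. The answer involves an effective row length $r$, which for a 0–1 matrix is at least the smallest number of ones in a row.

On every matrix, halving the error takes $\Omega(r)$ iterations with fixed weights or with oblique projections, and $\Omega(r^{2/3})$ iterations in general. We construct 0–1 matrices on which $O(r^{2/3})$ iterations suffice with unit relaxation. This gain necessarily amplifies perturbations. For amplification bounds $K\ge r$ we find, up to absolute constants, the best trade-off between iterations, accuracy and amplification that a matrix of given $r$ can have. For the pixel model of $N\times N$ tomography we show that $r\ge N/60$, whatever rays are used.

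*Keywords:* Component averaging; Lower bounds; Oblique projections; Sparse systems; Bent functions

## 1. Introduction and motivation

Consider a large, sparse and consistent system $Ax=b$ with $m$ equations and $n$ unknowns. A simultaneous projection method projects the current iterate onto all the hyperplanes $\langle a^i,x\rangle=b_i$ and combines the results. Each iteration requires the processors to synchronize, so the number of iterations is a basic measure of parallel cost. The methods below are unaffected by row scaling, and we assume that $\|a^i\|_2=1$ for all $i$.

Cimmino's method takes the mean of the $m$ projections, although few of them change any given component. Censor, Gordon and Gordon [7, Eq. (1.11)] therefore considered the scheme

$$x_j^{k+1}=x_j^k+\lambda_k\sum_{i=1}^m w_{ij}\,\bigl(b_i-\langle a^i,x^k\rangle\bigr)\,a_j^i,\qquad j=1,2,\dots,n, \tag{1.1}$$

in which the weights depend on the component. To obtain a convergence proof they replaced the orthogonal projections in (1.1) by oblique ones. One choice of weights then gave the CAV algorithm. In their experiments it was far faster than Cimmino's method and came close to the sequential algebraic reconstruction technique (ART).

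Later work enlarged the class of weights known to give convergence. A block-iterative version, BICAV, appears in [8], and Censor and Elfving [5] proved convergence with relaxation. Censor et al. [6] analyzed the method of diagonally relaxed orthogonal projections (DROP), which includes (1.1) with weights inversely proportional to the column counts. Byrne [4] derived admissible step sizes from the sparsity pattern. Scalar weights that vary with the iteration were already allowed by Aharoni and Censor [1].

Less is known about the limits of weighting. Van der Sluis and van der Vorst [21] give a spectral analysis of stationary simultaneous methods. Reich and Zalas [17] found the exact error bound for equal weights, and Sharma [18] optimized fixed scalar weights for two equations. For sequential methods, see the lower estimate of Strohmer and Vershynin [20] and the recent analyses [12,22]. These results concern a given iteration or a stationary family. We know of no earlier lower bound that holds on every matrix for weights depending on both the component and the iteration. For such weights the iteration matrices need not be symmetric, commuting or nonexpansive.

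In this paper we prove such a bound and show that it is sharp. Let $r$ be the effective row length of $A$ (Definition 2.1). Suppose that the weights of each component are nonnegative with sum at most one, that they are independent of $b$ and $x^0$, and that $0\le\lambda_k\le2$. We wish to reduce the error by a factor $\varepsilon\le1/2$ while magnifying no perturbation by more than $K$. Put $L\triangleq\ln(1/\varepsilon)$ and

$$\Psi(r,K,\varepsilon)\triangleq\min\Bigl\{r,\ \max\Bigl\{(rL)^{2/3},\ \frac{rL}{\ln K}\Bigr\}\Bigr\}. \tag{1.2}$$

For $2\le r\le K\le\infty$, we show that **every** matrix requires at least $\Psi/342$ iterations (Theorem 4.1). For every power of two $r\ge2$, we construct a 0–1 matrix on which $32\Psi$ iterations suffice (Theorem 3.1). We also show that fixed weights and oblique projections always need $\Omega(r)$ iterations. Thus the orthogonal scheme (1.1) can beat every version of its oblique replacement by a factor of order $r^{1/3}$, but only with amplification exponential in $r^{1/3}$.

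The exponent $2/3$ can be motivated as follows. When $n=2r$, the correction matrix of one step has bounded trace and bounded Frobenius norm. Its average eigenvalue is therefore $O(1/r)$, which suggests that $r$ steps are needed. The Frobenius bound, however, leaves room for $d$ *negative* eigenvalues of size $d^{-1/2}$, and these let the other eigenvalues rise to about $\sqrt d/r$. If the $d$ unstable directions are first removed from the error, one per step, the total cost is about $d+r/\sqrt d$. This is smallest when $d$ is of order $r^{2/3}$. Eigenvalues with negative real part are a known cause of divergence for unmatched backprojectors [10]. Here they produce the acceleration.

Several of our tools come from other areas. Lower bounds by determinants go back to Morgenstern [15], and Chazelle [9] showed how such arguments can tolerate a few unrestricted operations. Ailon [2] proved a trade-off between speed and conditioning for computing the Fourier transform, which is similar in spirit to ours. Our construction uses bent functions of Maiorana–McFarland type [14,16].

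The paper has the following plan. Section 2 defines the class of methods. Section 3 presents the fast algorithm, and Section 4 proves the lower bounds. Section 5 compares the different kinds of weights and applies the bounds to image reconstruction.

## 2. Weighted steps and the effective row length

We write $\|\cdot\|_2$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The standard matrix inequalities that we use can be found in [13].

**Definition 2.1.** Let $A$ have rows normalized to unit length, and put

$$c_j\triangleq\max_i|a_j^i|,\qquad \tau\triangleq\sum_{j=1}^n c_j^2 .$$

The *effective row length* of $A$ is $r\triangleq n/\tau$.

We always have $1\le r\le n$. If, before normalization, $A$ is a 0–1 matrix with at least $r_0$ ones in each row, then $c_j^2\le1/r_0$ and so $r\ge r_0$.

**Definition 2.2.** Let $0\le\lambda_k\le2$. An *orthogonal step* is a step of the form (1.1) with $w_{ij}\ge0$ and $\sum_iw_{ij}\le1$ for every $j$. An *oblique step* has the form

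$$x^{k+1}=x^k+\lambda_k\sum_{i=1}^m d_i\bigl(b_i-\langle a^i,x^k\rangle\bigr)a^i,\qquad d_i\triangleq\Bigl(\sum_{l:\,a_l^i\ne0}\frac{(a_l^i)^2}{g_{il}}\Bigr)^{-1}, \tag{2.1}$$

with $g_{ij}\ge0$ and $\sum_ig_{ij}\le1$ for every $j$. We set $d_i=0$ if $g_{il}=0$ for some $l$ with $a_l^i\ne0$.

Let $s_j$ be the number of nonzero entries in column $j$. Taking $w_{ij}=1/s_j$ on those entries gives DROP with equal row weights, and taking $g_{ij}=1/s_j$ gives CAV. The definition also covers Cimmino's method, the general diagonal weighting of [7, Algorithm 3.1], a block step of BICAV, and a parallel ART step on rows with disjoint supports.

If $Ax^*=b$, either kind of step maps the error $e^k\triangleq x^k-x^*$ to

$$e^{k+1}=T_ke^k,\qquad T_k\triangleq I-\lambda_kM_k, \tag{2.2}$$

where $M_k$ depends only on $A$ and the weights.

**Definition 2.3.** A *schedule* of length $k$ is a sequence of $k$ steps, each orthogonal or oblique, whose weights and relaxation parameters do not depend on $b$ or $x^0$. With $E\triangleq T_{k-1}\cdots T_0$, its *mean error* is $\|E\|_F/\sqrt n$. Its *amplification* is

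$$\max_{0\le s\le t\le k}\|T_{t-1}\cdots T_s\|_2 ,$$

where an empty product equals $I$.

The mean error is the root mean square of $\|e^k\|_2$ when $e^0$ is uniformly distributed on the unit sphere. It is at most the worst-case error $\|E\|_2$. We prove lower bounds for the former and upper bounds for the latter. The amplification is the largest factor by which a perturbation of one iterate can affect a later one.

**Lemma 2.1.** *The matrix $M$ of any step satisfies $\operatorname{tr}M\le\tau$ and $\|M\|_F^2\le\tau$. For an oblique step, $M$ is symmetric with eigenvalues in $[0,1]$.*

**Proof.** For an orthogonal step, row $j$ of $M$ is $\sum_iw_{ij}a_j^i(a^i)^{\mathrm T}$. Its norm is at most $c_j$ and its diagonal entry is at most $c_j^2$. Both bounds follow.

For an oblique step, $M=\sum_id_ia^i(a^i)^{\mathrm T}$. The Cauchy–Schwarz inequality gives

$$d_i\langle a^i,x\rangle^2\le\sum_lg_{il}x_l^2\qquad\text{for all }x\in\mathbb R^n. \tag{2.3}$$

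Summing over $i$ shows that the eigenvalues lie in $[0,1]$. Taking $x=a^i$ in (2.3) gives $d_i\le\sum_lg_{il}c_l^2$. Hence $\|M\|_F^2\le\operatorname{tr}M=\sum_id_i\le\tau$. □

## 3. The eliminate-and-contract algorithm

Let $r\ge2$ be a power of two and let $n=2r$. We index the unknowns by the elementary abelian group $\Gamma$ of order $n$. Its characters $\psi:\Gamma\to\{\pm1\}$ form an orthogonal basis of $\mathbb R^n$. We denote the trivial character by $\mathbf 1$ and write $\widehat F(\psi)\triangleq\sum_{j\in\Gamma}F(j)\psi(j)$.

Let $F:\Gamma\to\{\pm1\}$ satisfy $F(0)=1$, and put $S_F\triangleq\{j\mid F(j)=1\}$. Suppose that the indicator vectors of all translates of $S_F$ are, after normalization, rows of $A$. The *$F$-step* is the orthogonal step with $\lambda=1$ in which component $j$ gives all its weight to the row of $j+S_F$. Since $j\in j+S_F$, its matrix acts by

$$(M_Fe)_j=\frac1{|S_F|}\sum_{s\in S_F}e_{j+s}.$$

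Every character is an eigenvector of $M_F$. As the indicator of $S_F$ is $(1+F)/2$, the eigenvalues are

$$\mu_F(\mathbf 1)=1,\qquad \mu_F(\psi)=\frac{\widehat F(\psi)}{n+\widehat F(\mathbf 1)}\quad(\psi\ne\mathbf 1). \tag{3.1}$$

We use two kinds of functions $F$. The first kind is a nontrivial character $\psi$. By (3.1), the $\psi$-step deletes the components of the error along $\psi$ and $\mathbf 1$, and leaves the others unchanged.

For the second kind, call a pair $(q,z)$ of powers of two *admissible* if $2\le z\le q$ and $q^2z\le n$. For such a pair, fix an additive subgroup $Z$ of order $z$ in the field $\mathbb F_q$, and an identification

$$\Gamma=\mathbb F_q\times\mathbb F_q\times Z\times H,\qquad |H|=n/(q^2z).$$

Let $\theta$ be a nontrivial additive character of $\mathbb F_q$. Each character of $\Gamma$ can be written uniquely as

$$\psi(u,v,y,h)=\theta(\alpha u+\beta v)\,\gamma(y)\,\chi(h), \tag{3.2}$$

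where $\alpha,\beta\in\mathbb F_q$, and $\gamma$ and $\chi$ are characters of $Z$ and $H$. We call $\chi$ the *class* of $\psi$. We call $\psi$ *exceptional* if $\gamma(y)=\theta(\alpha\beta y)$ for all $y\in Z$. There are $q^2|H|=n/z$ exceptional characters, and $\mathbf 1$ is one of them. For each character $\chi$ of $H$, define

$$F_\chi(u,v,y,h)\triangleq\begin{cases}-\theta(uv/y)\,\chi(h)&\text{if }y\ne0,\\ \chi(h)&\text{if }y=0.\end{cases} \tag{3.3}$$

Note that $F_\chi(0)=1$.

**Lemma 3.1.** *We have $|S_{F_\chi}|\ge r$. For $\psi\ne\mathbf 1$, the eigenvalue $\mu=\mu_{F_\chi}(\psi)$ satisfies:*

(i) *$\mu=0$ if $\psi$ is not of class $\chi$;*

(ii) *$1/(2qz)\le\mu\le1$ if $\psi$ is of class $\chi$ and is not exceptional;*

(iii) *$-1/q\le\mu\le1$ if $\psi$ is of class $\chi$ and is exceptional.*

**Proof.** Summation over $h$ shows that $\widehat F_\chi(\psi)=0$ unless $\psi$ is of class $\chi$. This proves (i). Now let $\psi$ be as in (3.2). For $y\ne0$,

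$$\sum_{u,v}\theta(uv/y+\alpha u+\beta v)=q\,\theta(\alpha\beta y),$$

because the sum over $u$ vanishes unless $v=\alpha y$. Writing $[\,\cdot\,]$ for the indicator of a condition, we obtain

$$\frac{\widehat F_\chi(\psi)}{|H|}=q^2[\alpha=\beta=0]-q\sum_{y\in Z\setminus\{0\}}\gamma(y)\theta(\alpha\beta y)
=q^2[\alpha=\beta=0]+q-qz\,[\psi\text{ is exceptional}]. \tag{3.4}$$

In particular, $\widehat F_\chi(\mathbf 1)$ is either $0$ or $|H|(q^2+q-qz)$. It is nonnegative because $z\le q$. Hence $|S_{F_\chi}|\ge n/2$, and the denominator in (3.1) lies in $[n,2n]$.

Recall that $n=q^2z|H|$. The right-hand side of (3.4) lies in $[q,\,q^2+q]$ in case (ii) and in $[-qz,\,q^2]$ in case (iii). Since $q^2+q\le q^2z$, both assertions follow. □

Let $A_r$ be the 0–1 matrix whose rows are the indicators of the distinct translates of the following sets:

- the sets $S_\psi$, for all $\psi\ne\mathbf 1$;
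- the sets $S_{F_\chi}$, for all admissible pairs and all $\chi$.

Every row has at least $r$ ones, and every column meets a row with exactly $r$ ones. The effective row length of $A_r$ is therefore $r$.

The first family contributes $2(n-1)$ rows, which span $\mathbb R^n$. Translation by an element of $H$ changes $F_\chi$ at most by a sign, so each admissible pair contributes at most $2q^2z|H|=2n$ rows. Thus $A_r$ has $O(n\log^2n)$ rows. The following algorithm uses fewer than $4n$ of them.

**Algorithm 3.1** (*Eliminate and contract*).

*Initialization:* Choose an admissible pair $(q,z)$ and any $x^0\in\mathbb R^n$.

*Elimination steps:* Perform the $\psi$-step once for each exceptional character $\psi\ne\mathbf 1$.

*Contraction steps:* For each character $\chi$ of $H$, perform the $F_\chi$-step $q^2$ times.

**Lemma 3.2.** *Algorithm 3.1 has length less than $4r/z$, amplification at most $e^q$, and $\|E\|_2\le e^{-q/(2z)}$. On a consistent system, $\|e^k\|_2$ never increases.*

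**Proof.** There are $n/z-1$ elimination steps and $q^2|H|=n/z$ contraction steps. All of them are diagonal in the basis of characters, so we may follow each character separately.

Every step annihilates $\mathbf 1$. By Lemma 3.1, a nonexceptional character is affected only by the $q^2$ contraction steps of its class. Each of these multiplies it by a number in $[0,1-1/(2qz)]$. A nontrivial exceptional character is annihilated by its elimination step. The only other steps that affect it are the $q^2$ contraction steps of its class, with multipliers in $[0,1+1/q]$.

It follows that $\|E\|_2\le(1-1/(2qz))^{q^2}\le e^{-q/(2z)}$, and that every partial product has norm at most $(1+1/q)^{q^2}\le e^q$. Multipliers larger than one act only on components of the error that are already zero. This gives the last assertion. □

**Theorem 3.1.** *Let $r\ge2$ be a power of two, $1<K\le\infty$ and $0<\varepsilon\le1/2$. On $A_r$ there is a schedule of at most $32\,\Psi(r,K,\varepsilon)$ orthogonal steps, all with unit relaxation, that has $\|E\|_2\le\varepsilon$ and amplification at most $K$. On a consistent system, in exact arithmetic, the norm of its error never increases.*

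**Proof.** Put $\rho\triangleq\min\{\ln K,(rL)^{1/3}\}$, so that $\Psi=r\min\{1,L/\rho\}$.

If $\rho<8L$, perform the $\psi$-step for every $\psi\ne\mathbf 1$. Then $E=0$, each step is nonexpansive, and the length is less than $2r\le16\Psi$.

If $\rho\ge8L$, let $q$ be the largest power of two not exceeding $\rho$, and let $z$ be the largest power of two not exceeding $q/(2L)$. Then $q>\rho/2\ge4L$, so $z\ge2$ and $z>q/(4L)>\rho/(8L)$. Also $z\le q$, because $2L>1$, and $q^2z\le\rho^3/(2L)\le n$. The pair is therefore admissible. By Lemma 3.2 the error is at most $e^{-L}$, the amplification is at most $e^\rho\le K$, and the length is less than $4r/z<32rL/\rho=32\Psi$. □

The example can be made as large and as sparse as desired. Place any number of copies of $A_r$ along the diagonal and run the schedule on all of them at once. The blocks may then be coupled by arbitrary further 0–1 rows with at least $r$ ones each, which receive weight zero. The effective row length is still $r$, and Theorem 3.1 still holds.

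## 4. Lower bounds for arbitrary weights

In this section $A$ is any matrix with unit rows, and $\tau$ and $r$ are as in Definition 2.1.

### 4.1. General schedules

We would like to argue that one step cannot shrink volumes by much. This is false as it stands, since $T_k$ may be singular. The next lemma shows that it becomes true after a modification of small rank and small norm.

**Lemma 4.1.** *Let $T=I-\lambda M$ be the error matrix of a step, and let $0<\eta\le1/2$. Obtain $\widetilde T$ from a singular value decomposition of $T$ by replacing each singular value $\sigma_i$ with $\max\{\sigma_i,\eta\}$. Then:*

(i) *$\|\widetilde T-T\|_2\le\eta$ and $\operatorname{rank}(\widetilde T-T)\le16\tau$;*

(ii) *$|\det\widetilde T|\ge\eta^{19\tau}$;*

(iii) *the product of any $p$ singular values of $\widetilde T$ is at most $\exp(2\sqrt{p\tau})$.*

**Proof.** Since $\sum_i\sigma_i\ge\operatorname{tr}T$, Lemma 2.1 gives

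$$\sum_i(\sigma_i-1)\ge-2\tau,\qquad \sum_i(\sigma_i-1)^2\le\|T\|_F^2-2\operatorname{tr}T+n=\|\lambda M\|_F^2\le4\tau. \tag{4.1}$$

Hence at most $16\tau$ singular values are below $1/2$, which proves (i).

For every $\sigma\ge0$ we have

$$\ln\max\{\sigma,\eta\}\ge(\sigma-1)-4\ln(1/\eta)\,(\sigma-1)^2. \tag{4.2}$$

For $\sigma\ge1/2$ this follows from $\ln\sigma\ge(\sigma-1)-(\sigma-1)^2$. For $\sigma<1/2$ the right-hand side is at most $\ln\eta$. Summing (4.2) and using (4.1), we get

$$\ln|\det\widetilde T|\ge-2\tau-16\tau\ln(1/\eta)\ge-19\tau\ln(1/\eta),$$

which is (ii). Finally, $\max\{\sigma,\eta\}\le e^{|\sigma-1|}$, so (iii) follows from (4.1) and the Cauchy–Schwarz inequality. □

The next lemma uses the small rank of the modification, and the one after it uses the small norm.

**Lemma 4.2.** *A schedule of length $k$ with mean error at most $\varepsilon\le1/2$ satisfies*

$$k\ge\tfrac1{32}\min\{r,(rL)^{2/3}\}.$$

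**Proof.** We may assume that $k\le r/32$. Apply Lemma 4.1 with $\eta=1/2$ to every step. Put $\widetilde E_t\triangleq\widetilde T_{t-1}\cdots\widetilde T_0$ and $\widetilde E\triangleq\widetilde E_k$. The subspace

$$V\triangleq\bigcap_{t=0}^{k-1}\ker\bigl((\widetilde T_t-T_t)\widetilde E_t\bigr)$$

has codimension $p\le16k\tau\le n/2$. For $x\in V$, induction on $t$ gives $T_{t-1}\cdots T_0x=\widetilde E_tx$. Thus $E$ and $\widetilde E$ agree on $V$.

Let the columns of $U$ and $W$ be orthonormal bases of $V$ and $V^\perp$. Write $\operatorname{vol}(X)\triangleq\det(X^{\mathrm T}X)^{1/2}$, with value $1$ if $X$ has no columns. Fischer's determinant inequality gives

$$|\det\widetilde E|\le\operatorname{vol}(\widetilde EU)\operatorname{vol}(\widetilde EW)=\operatorname{vol}(EU)\operatorname{vol}(\widetilde EW). \tag{4.3}$$

A linear map multiplies $p$-dimensional volumes by at most the product of its $p$ largest singular values. Lemma 4.1 therefore yields

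$$\operatorname{vol}(\widetilde EW)\le e^{2k\sqrt{p\tau}}\le e^{8k^{3/2}\tau},\qquad |\det\widetilde E|\ge2^{-19k\tau}\ge e^{-14k\tau}.$$

By (4.3), $\operatorname{vol}(EU)\ge e^{-22k^{3/2}\tau}$. The arithmetic–geometric mean inequality, applied to the squared singular values of $EU$, now gives

$$\varepsilon^2n\ge\|EU\|_F^2\ge(n-p)\operatorname{vol}(EU)^{2/(n-p)}\ge\frac n2\exp\bigl(-88k^{3/2}/r\bigr). \tag{4.4}$$

Hence $88k^{3/2}/r\ge2L-\ln2\ge L$. The result follows because $88^{2/3}<32$. □

**Lemma 4.3.** *A schedule of length $k$ with mean error at most $\varepsilon\le1/2$ and amplification at most $K<\infty$ satisfies*

$$k\ge\frac r{114}\min\Bigl\{1,\frac L{\ln(2rK)}\Bigr\}.$$

**Proof.** Note that $K\ge1$. We may assume that $k\le r$. Apply Lemma 4.1 to every step with $\eta\triangleq\varepsilon/(8rK^2)$, and let $\widetilde E$ be the product of the modified matrices.

Expand $\widetilde E$ by writing $\widetilde T_t=T_t+(\widetilde T_t-T_t)$. A term with $p$ differences also contains $p+1$ products of consecutive matrices $T_t$, some possibly empty. Its norm is thus at most $\eta^pK^{p+1}$. Since $k\eta K\le1$,

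$$\|\widetilde E-E\|_2\le K\bigl((1+\eta K)^k-1\bigr)\le2k\eta K^2\le\varepsilon/4.$$

By the arithmetic–geometric mean inequality and Lemma 4.1(ii),

$$\tfrac54\,\varepsilon\ge\|\widetilde E\|_F/\sqrt n\ge|\det\widetilde E|^{1/n}\ge\eta^{19k/r}.$$

It follows that $19(k/r)\ln(1/\eta)\ge L-\ln(5/4)\ge2L/3$. On the other hand,

$$\ln(1/\eta)\le L+3\ln(2rK)\le4\max\{L,\ln(2rK)\}.$$

Together these inequalities prove the lemma. □

We can now state the main lower bound.

**Theorem 4.1.** *Let $A$ be any matrix with effective row length $r\ge2$, and let $r\le K\le\infty$ and $0<\varepsilon\le1/2$. Every schedule with mean error at most $\varepsilon$ and amplification at most $K$ has length at least $\Psi(r,K,\varepsilon)/342$.*

**Proof.** The number $\Psi$ is the larger of $\min\{r,(rL)^{2/3}\}$ and $\min\{r,rL/\ln K\}$. Lemma 4.2 handles the first. The second is zero if $K=\infty$. Otherwise Lemma 4.3 handles it, because $\ln(2rK)\le3\ln K$. □

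The proof used only $\operatorname{tr}(\lambda M)\le2\tau$ and $\|\lambda M\|_F^2\le4\tau$. It therefore also covers signed weights with $\sum_i|w_{ij}|\le1$. It covers relaxation parameters with $|\lambda_k|\le\Lambda$, where $\Lambda\ge2$, if $r$ is replaced throughout by $4r/\Lambda^2$.

### 4.2. Fixed weights and oblique projections

Algorithm 3.1 varies its weights and uses orthogonal steps. Both features are necessary. Part (ii) of the next theorem is the elementary trace argument mentioned in Section 1.

**Theorem 4.2.** *Let a schedule of length $k$ have mean error at most $\varepsilon\le1/2$.*

(i) *If $r\ge32$ and the steps differ only in their relaxation parameters, then $k\ge rL/40$.*

(ii) *If all steps are oblique, then $k\ge(1-\varepsilon^2)r/4$.*

**Proof.** (i) Let $\mu_1,\dots,\mu_n$ be the complex eigenvalues of the common matrix $M$. Schur's inequality gives $\sum_i|\mu_i|^2\le\|M\|_F^2\le\tau$. Hence the set $J\triangleq\{i\mid|\mu_i|\le1/4\}$ has at least $n-16\tau\ge n/2$ elements, and

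$$\sum_{i\in J}\operatorname{Re}\mu_i\le\operatorname{tr}M+\sum_{i\notin J}|\mu_i|\le\tau+4\sum_{i\notin J}|\mu_i|^2.$$

For $|\zeta|\le1/2$ we have $\ln|1-\zeta|\ge-\operatorname{Re}\zeta-|\zeta|^2$. Thus, for $0\le\lambda\le2$,

$$\sum_{i\in J}\ln|1-\lambda\mu_i|\ge-2\tau-8\sum_{i\notin J}|\mu_i|^2-4\sum_{i\in J}|\mu_i|^2\ge-10\tau.$$

The eigenvalues of $E$ are $\prod_t(1-\lambda_t\mu_i)$. Schur's inequality and the arithmetic–geometric mean inequality over $J$ give $\|E\|_F^2\ge(n/2)e^{-40k/r}$. Hence $40k/r\ge2L-\ln2\ge L$.

(ii) By Lemma 2.1, each $T_t$ is symmetric with $\|T_t\|_2\le1$. With $E_t\triangleq T_{t-1}\cdots T_0$, we therefore have

$$\|E_t\|_F^2-\|E_{t+1}\|_F^2=\operatorname{tr}\bigl((I-T_t^2)E_tE_t^{\mathrm T}\bigr)\le\operatorname{tr}(I-T_t^2)\le4\tau.$$

Summing over $t$ gives $n-\varepsilon^2n\le4k\tau$. □

One might hope to escape Theorem 4.2(ii) by adapting the weights to the residuals. When $m/n$ is bounded and the relaxation stays away from $2$, this fails even if the weights are chosen with knowledge of the solution. The proof combines a Gaussian argument of the kind used by Gluskin [11] with a progress estimate like the one in [3]. It uses Šidák's inequality [19]: for centered jointly Gaussian variables $X_1,\dots,X_m$ and $\nu>0$,

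$$\Pr\bigl(\max_i|X_i|\le\nu\bigr)\ge\prod_i\Pr(|X_i|\le\nu).$$

**Theorem 4.3.** *Let $m\ge n$ and $0<\delta\le1$. There is a vector $x^*\ne0$ with the following property. If $b=Ax^*$ and $x^0=0$, then any sequence of $k$ oblique steps with $0\le\lambda_t\le2-\delta$ that achieves $\|x^k-x^*\|_2\le\frac12\|x^*\|_2$ has*

$$k\ge\frac{\delta\,r}{64\ln(8m/n)}.$$

**Proof.** Put $\nu^2\triangleq2\ln(8m/n)$, and let $\xi$ be a standard Gaussian vector in $\mathbb R^n$. For each $i$ we have $\Pr(|\langle a^i,\xi\rangle|>\nu)\le e^{-\nu^2/2}=n/(8m)$. By Šidák's inequality,

$$\Pr\bigl(\max_i|\langle a^i,\xi\rangle|\le\nu\bigr)\ge\bigl(1-n/(8m)\bigr)^m\ge e^{-n/4}.$$

Markov's inequality for $\exp(-\frac32\|\xi\|_2^2)$ gives $\Pr(\|\xi\|_2^2\le n/4)\le e^{3n/8}2^{-n}<e^{-n/4}$. Hence some $x^*$ satisfies $\|x^*\|_2^2>n/4$ and $|\langle a^i,x^*\rangle|\le\nu$ for all $i$. For the matrix $M$ of *every* oblique step we then have

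$$\langle x^*,Mx^*\rangle\le\nu^2\sum_id_i\le\nu^2\tau. \tag{4.5}$$

Put $u_t\triangleq\lambda_t\langle e^t,M_te^t\rangle\ge0$. The eigenvalues of $M_t$ lie in $[0,1]$, so $\|e^{t+1}\|_2^2\le\|e^t\|_2^2-\delta u_t$. Consequently $\sum_tu_t\le\|x^*\|_2^2/\delta$. We apply the Cauchy–Schwarz inequality first to the form defined by $M_t$, using (4.5), and then to the sum over $t$. This gives

$$\langle x^k,x^*\rangle=-\sum_{t<k}\lambda_t\langle M_te^t,x^*\rangle\le\sum_{t<k}\sqrt{2\nu^2\tau u_t}\le\sqrt{2k\nu^2\tau/\delta}\ \|x^*\|_2 .$$

If the error has been halved, the left-hand side is at least $\frac12\|x^*\|_2^2$. Therefore $2k\nu^2\tau/\delta\ge n/16$, which is the stated bound. □

## 5. Comparisons and consequences for image reconstruction

### 5.1. Comparison of the classes of weights

The bounds of Section 4.2 are also attained. Consider any submatrix of $A_r$ that has $m\le4n$ rows and includes the translates of all the sets $S_\psi$. Its effective row length is $r$, and it can be chosen to support Algorithm 3.1 for any one admissible pair.

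The two normalized rows belonging to $\psi$ form an orthonormal basis of the span of $\mathbf 1$ and $\psi$. Hence all eigenvalues of $\sum_ia^i(a^i)^{\mathrm T}$ are at least $1$. CAV has $d_i\ge1/m\ge1/(8r)$, so with unit relaxation it reaches accuracy $\varepsilon$ in $\lceil8rL\rceil$ iterations. By Theorem 4.2(i), no fixed weights beat CAV on this matrix by more than a constant factor.

The two rows also have disjoint supports, so the $\psi$-step is an oblique step as well. Thus $2r-1$ oblique steps solve the system exactly. So does one sweep of ART, if complementary rows are adjacent.

Table 1 summarizes the results. Each entry is a lower bound for every matrix and is attained on these examples.

**Table 1.** Order of the least number of iterations that halves the error, for large $r$ and relaxation in $[0,2]$

| Weights | Iterations |
|---|---|
| Fixed, orthogonal or oblique | $r$ |
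| Any oblique schedule | $r$ |
| Oblique, chosen knowing the solution ($n\le m\le4n$, $\lambda_k\le2-\delta$, $\delta$ fixed) | $r$ |
| Any schedule with amplification at most $r^a$ ($a\ge1$ fixed) | $r/\ln r$ |
| Any schedule | $r^{2/3}$ |

### 5.2. Image reconstruction from projections

In the model used in [7], the square $[0,N]^2$ is partitioned into $n=N^2$ unit pixels. A ray is a line that meets the square in a chord of positive length. Before normalization, the entries of its row are the lengths of its intersections with the pixels. We assign each shared edge to one of its two pixels.

**Lemma 5.1.** *For every set of rays, $r\ge N/60$.*

**Proof.** The grid lines cut a chord of length $\ell\ge1$ into at most $2\ell+3\le5\ell$ pieces. The entries of its row sum to $\ell$, so their squares sum to at least $\ell/5$. Each entry is at most $\sqrt2$. After normalization, therefore, $(a_j^i)^2\le10/\ell$.

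Let $u$ be the distance from pixel $j$ to the nearer vertical side of the square, and $v$ its distance to the nearer horizontal side. A chord through the pixel either ends on a vertical side or joins the two horizontal sides. In both cases $\ell\ge u$, and by symmetry $\ell\ge v$. Hence $c_j^2\le10/d$ whenever $d\triangleq\max\{u,v\}\ge1$.

The number $d$ is an integer not exceeding $(N-1)/2$. At most four pixels have $d=0$, and at most $4(2d+1)\le12d$ pixels share any value $d\ge1$. Thus $\tau\le4+120(N-1)/2\le60N$. □

Combining this with Lemmas 4.2 and 4.3, Theorems 4.2 and 4.3, and the bound $r\le N^2$, we obtain the following.

**Corollary 5.1.** *There is an absolute constant $c>0$ such that, for all sufficiently large $N$ and every set of rays, a schedule with mean error at most $1/2$ has length at least:*

(i) *$cN$, if its weights are fixed or all its steps are oblique;*

(ii) *$cN/\ln(NK)$, if its amplification is at most $K$;*

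(iii) *$cN^{2/3}$, in all cases.*

*Moreover, if $m\ge n$ and $0<\delta\le1$, there is a real-valued image whose error, starting from $x^0=0$, cannot be halved in fewer than $c\delta N/\ln(8m/n)$ oblique steps with $\lambda_k\le2-\delta$, however the weights are chosen.*

Thus no schedule makes the number of iterations independent of the resolution, however many rays are measured. These bounds are asymptotic, and they concern average or worst-case images. They do not conflict with the fast initial progress that [7] reports on a particular phantom.

## 6. Conclusions

The acceleration achieved by CAV comes from the sparsity of the columns of $A$. We have shown that the length of the rows limits all further acceleration by weights, as long as the relaxation is bounded. Fixed weights and oblique projections need $\Omega(r)$ iterations on every matrix. Varying the weights of orthogonal projections lowers this to order $r^{2/3}$ on suitable matrices, and no schedule goes further. For $K\ge r$, formula (1.2) gives the price of each intermediate gain up to absolute constants, which we have not tried to optimize.

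Some questions remain open. For $2\le K<r$, Lemma 4.3 and Theorem 3.1 may differ by a factor of order $\ln r$. Our fast examples are algebraic, and we do not know whether any tomographic matrix admits a schedule that halves the error in $o(N)$ steps. Finally, the lower bounds do not cover unbounded relaxation, methods with memory such as conjugate gradients, or orthogonal steps whose weights depend on the data.
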